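# Sparsity Slack and Strong Stationarity for Cardinality-Constrained Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan, Luo and Xiu obtained Fréchet multipliers for cardinality-constrained cone programming under a restricted strict Robinson constraint qualification, which forces the multiplier to be unique. We show that it suffices to assume metric subregularity of the constraints other than the cardinality constraint, provided that the unused part of the sparsity budget exceeds the dimension of the nonempty Clarke multiplier set, or a rank defect of the constraint Jacobian. Both thresholds are sharp, and bounds on the zero variables do not count towards them. Under the restricted Robinson constraint qualification alone, we bound the violation of strong stationarity with the best possible constant. For twice continuously differentiable data and under metric subregularity, the second-order necessary condition holds with Fréchet multipliers in every critical direction that satisfies a similar slack condition. For problems without bounds, with positive slack and satisfying Robinson's condition, no weaker hypothesis on the first derivatives gives this conclusion.

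**Keywords** Cardinality constraint · Cone programming · Strong stationarity · Metric subregularity · Second-order optimality condition

**Mathematics Subject Classification** 90C26 · 90C30 · 90C46

## 1 Introduction

Many models in portfolio selection, regression and signal recovery limit the number of nonzero variables. Cardinality-constrained cone programming (CCCP) combines such a limit with a smooth objective and a nonlinear cone constraint. If a local minimizer has fewer nonzero entries than allowed, one may ask whether it satisfies the Karush–Kuhn–Tucker conditions of the problem without the limit. This property is called strong stationarity. It can fail, because every neighborhood of a sparse point contains dense points.

Optimality conditions were developed for a single cardinality constraint in [1], for additional symmetric constraints in [2], and for nonlinear equalities and inequalities in [3,4]. Pan, Luo and Xiu [5] treated the CCCP. Their restricted Robinson constraint qualification (RRCQ) yields Clarke multipliers, which express stationarity on the support only. Its strict version (RSRCQ) yields Fréchet multipliers, which express strong stationarity. Their second-order necessary condition uses the first kind of multiplier, and their sufficient condition uses the second.

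Later work weakened the assumptions for Mordukhovich-type stationarity and exact penalization [6,7], and lowered the smoothness requirements [8]. For strong stationarity, Xiao and Ye [6] use a linear independence condition. Lin, Luo and Zhou [9] use restricted nondegeneracy or a form of the RSRCQ, and show that the RRCQ is insufficient. These conditions all make the multiplier unique. Criteria for general disjunctive systems are given in [10,11].

We show that unused sparsity budget can replace uniqueness of the multiplier. Let $k$ be the number of further entries that may become nonzero at a local minimizer. Let $p$ be the dimension of the Clarke multiplier set when this set is nonempty.

- If the constraints other than the cardinality constraint are metrically subregular, then $k>p$ implies strong stationarity. So does $k>\delta$, where the rank defect $\delta$ is at most the dimension of the constraint space (Theorem 4.1). The corresponding results of [5,9] belong to the case $p=0$.
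- Under the RRCQ, some Clarke multiplier violates stationarity by at most $\max\{0,1-k/(p+1)\}$ times the largest violation among Clarke multipliers (Theorem 4.2). This constant and both thresholds are sharp.
- For $C^2$ data, both statements have second-order versions, with the slack measured along the critical direction (Theorem 5.1). If the cone is second-order regular, metric subregularity holds and all critical directions meet the slack condition, we obtain conditions without a gap (Theorem 5.2).

For problems without bounds, Theorems 4.3 and 5.3 provide converses to the general form of the slack condition.

For linear data, the existence of such a threshold follows from Carathéodory's theorem. A similar principle for unused rank in semidefinite programming is due to Burer and Monteiro [12]. Our main tool is a nonlinear Carathéodory theorem (Theorem 3.1). Its proof combines a piecewise linear selection of basic solutions, which goes back to Walkup and Wets [13], with an iteration of Lyusternik–Graves type [14].

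Section 2 fixes the model and notation. Section 3 introduces the slack condition and proves the sparsification theorem. Sections 4 and 5 treat first- and second-order conditions, and Sect. 6 concludes.

## 2 Preliminaries

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad G(x)\in K,\quad x\in X,\quad \|x\|_0\le s. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are $C^1$, $K$ is a nonempty closed convex cone, and $X=X_1\times\dots\times X_n$ is a product of closed, possibly unbounded, intervals. The symbol $\|x\|_0$ counts the nonzero entries of $x$, and $s$ is an integer with $0<s<n$. The model of [5] is the case $X=\mathbb R^n$. We keep the bounds separate because a constraint $x_i\ge0$ placed inside $G$ destroys the RRCQ whenever $x_i=0$. Put

$$\Phi:=\{x\in X: G(x)\in K\},\qquad S:=\{x:\|x\|_0\le s\},\qquad \Omega:=\Phi\cap S .$$

Norms are Euclidean, $a_+:=\max\{a,0\}$, $Q^\circ$ is the polar of a cone $Q$, and $\sigma(\cdot,\mathcal T)$ is the support function of $\mathcal T$. For $I\subseteq[n]:=\{1,\dots,n\}$, let $\bar I$ be its complement and $\mathbb R^n_I$ the space of vectors supported in $I$. Tangent cones $T$, Fréchet normal cones $\hat N$ and outer second-order tangent sets $T^2$ are as in [15,16].

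Fix $x^*\in\Omega$; the value $x^*=0$ is allowed. Write

$$\Gamma:=\operatorname{supp}x^*,\qquad k:=s-|\Gamma|,\qquad \mathcal J^*:=\{J\subseteq[n]: J\supseteq\Gamma,\ |J|=s\}.$$

Near $x^*$, the set $S$ is the union of the *branches* $\mathbb R^n_J$, $J\in\mathcal J^*$. This union also equals $T_S(x^*)$.

Let $F:=(f,G)$, $M:=DF(x^*)$ and $A:=DG(x^*)$. We write $T_K,N_K$ for the tangent and normal cones to $K$ at $G(x^*)$, $T_X,N_X$ for those to $X$ at $x^*$, and $N_i$ for the normal cone to $X_i$ at $x_i^*$. Since $X$ and $x^*+T_X$ coincide near $x^*$, **we assume in all proofs that $X=x^*+T_X$.**

The Lagrangian is $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. For $I\supseteq\Gamma$, the Fritz John and Lagrange multipliers on $I$ form the sets

$$\mathcal F_I:=\{\mu=(\alpha,\lambda)\in\mathbb R_+\times N_K:\ -(M^\top\mu)_i\in N_i\ \ \forall i\in I\},\qquad \Lambda_I:=\{\lambda:(1,\lambda)\in\mathcal F_I\}.$$

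Thus $\Lambda:=\Lambda_{[n]}$ is the multiplier set of the problem without the cardinality constraint. The Clarke and Fréchet multiplier sets are

$$\Lambda^C:=\Lambda_\Gamma,\qquad \Lambda^B:=\begin{cases}\Lambda_\Gamma,&k=0,\\ \Lambda,&k>0.\end{cases}$$

For $X=\mathbb R^n$ these are the sets of [5]. Always $\Lambda\subseteq\Lambda^B\subseteq\Lambda^C$.

The *Robinson constraint qualification (RCQ) on $I$* is the condition

$$A(T_X\cap\mathbb R^n_I)-T_K=\mathbb R^m .$$

By polarity, it holds if and only if $\mathcal F_I$ contains no $(0,\lambda)$ with $\lambda\neq0$. In that case $\Lambda_I$ is compact. For $I=\Gamma$ this is the RRCQ, and for $I=[n]$ it is the ordinary RCQ.

The *metric subregularity constraint qualification* (MSCQ) holds with constant $\kappa>0$ if

$$\operatorname{dist}(x,\Phi)\le\kappa\operatorname{dist}(G(x),K)\qquad\text{for all }x\in X\text{ near }x^*. \tag{2}$$

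This condition does not involve $S$. By [15, Theorem 2.87],

$$\text{RRCQ}\Rightarrow\text{RCQ}\Rightarrow\text{MSCQ}.$$

By Hoffman's lemma, the MSCQ also holds whenever $G$ is affine and $K$ is polyhedral.

We will use the following standard duality argument twice.

**Lemma 2.1** *Let $a\in\mathbb R$, $z\in\mathbb R^m$, $\gamma\ge0$, and let $\mathcal T\subseteq\mathbb R^m$ be nonempty and convex. Suppose that*

$$a+\nabla f(x^*)^\top w+\gamma\|Aw+z-v\|\ge0\qquad\forall w\in T_X,\ v\in\mathcal T+T_K .$$

*Then some $\lambda\in\Lambda$ satisfies $\|\lambda\|\le\gamma$ and $a+\langle\lambda,z\rangle-\sigma(\lambda,\mathcal T)\ge0$.*

*Proof* Write $\gamma\|\cdot\|=\max_{\|\lambda\|\le\gamma}\langle\lambda,\cdot\rangle$. The ball is compact, so the minimax theorem [17] gives one $\lambda$ in it such that

$$a+\nabla_xL(x^*,\lambda)^\top w+\langle\lambda,z-v\rangle\ge0\qquad\forall w\in T_X,\ v\in\mathcal T+T_K .$$

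Since $T_X$ and $T_K$ are cones, $-\nabla_xL(x^*,\lambda)\in N_X$ and $\lambda\in N_K$. Now take $w=0$ and $v\in\mathcal T$. □

## 3 Slack Condition and Sparsification

**Definition 3.1** For $I\supseteq\Gamma$, let

$$V(I):=\{i\in\bar I:\ -(M^\top\mu)_i\notin N_i\text{ for some }\mu\in\mathcal F_I\},$$

$$\rho(I):=\dim\operatorname{span}\{(M^\top\mu)_{V(I)}:\mu\in\mathcal F_I\}.$$

We call $I$ *admissible* if $|I|+\rho(I)\le s$.

Admissibility depends on $f$ and $G$ only through $G(x^*)$ and $M$. To obtain a test that does not involve $f$, let $P$ be the orthogonal projector onto $\operatorname{span}N_K$. Let $A_0$ consist of the columns of $A$ indexed by $\Gamma_0:=\{i\in\Gamma:x_i^*\in\operatorname{int}X_i\}$. The *rank defect* is

$$\delta:=\operatorname{rank}(PA)-\operatorname{rank}(PA_0)\le m .$$

**Proposition 3.1** *Let $I\supseteq\Gamma$.*

(i) *$\rho(I)=0$ if and only if $\mathcal F_I=\mathcal F_{[n]}$.*

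(ii) *If $\Lambda_I\ne\emptyset$, then $\rho(I)\le\dim\Lambda_I+1$.*

(iii) *$\rho(I)\le\rho(\Gamma)\le\delta+1$.*

*Proof* (i) Since $0\in N_i$, both statements are equivalent to $V(I)=\emptyset$.

(ii) Fix $\bar\lambda\in\Lambda_I$. If $(0,\lambda)\in\mathcal F_I$, then $\bar\lambda+\lambda\in\Lambda_I$. Hence $\mathcal F_I$ lies in the span of $\{1\}\times\Lambda_I$, which has dimension $\dim\Lambda_I+1$.

(iii) The first inequality follows from $\mathcal F_I\subseteq\mathcal F_\Gamma$ and $V(I)\subseteq V(\Gamma)$. Let $M'$ be $M$ with $A$ replaced by $PA$, and let $M_0'$ consist of its columns in $\Gamma_0$. Each $\mu\in\mathcal F_\Gamma$ satisfies $M^\top\mu=M'^\top\mu$ and $M_0'^\top\mu=0$. The space $M'^\top(\ker M_0'^\top)$ has dimension $\operatorname{rank}M'-\operatorname{rank}M'_0\le\delta+1$. □

The next lemma is a form of the basis decomposition theorem of [13]. We include a proof.

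**Lemma 3.1** *Let $Y$ be a finite product of sets from $\{\mathbb R,\mathbb R_+,\mathbb R_-,\{0\}\}$, and let $B$ be a matrix acting on $Y$. There is a Lipschitz map $\Psi:Y\to Y$ such that $\Psi(0)=0$, $\Psi\circ\Psi=\Psi$, and*

$$B\Psi(y)=By,\qquad\|\Psi(y)\|_0\le\operatorname{rank}B\qquad\forall y\in Y .$$

*Proof* We may assume $Y\ne\{0\}$. Let the columns of $E$ be the signed unit vectors that lie in $Y$, and put $C:=BE$. For $b\in BY$, let $z(b)$ be the lexicographically smallest point of $\{z\ge0:Cz=b\}$.

A point $z\ge0$ equals $z(Cz)$ exactly when no lexicographically negative $h\in\ker C$ satisfies $h_j\ge0$ for all $j\notin\operatorname{supp}z$. This condition depends only on $\operatorname{supp}z$ and passes to subsets of it. Call such supports good.

The columns of $C$ in a good support are independent. Otherwise a nonzero kernel vector supported there, or its negative, would violate the condition. Hence $\|z(b)\|_0\le\operatorname{rank}B$, and $z(\cdot)$ is linear on the cone generated by the columns in each good support.

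These finitely many closed convex cones cover the convex set $BY$. Every segment in $BY$ thus splits into finitely many pieces, each lying in one cone, so $z(\cdot)$ is Lipschitz. The map $\Psi(y):=Ez(By)$ has the required properties. □

**Theorem 3.1** (Sparsification) *Suppose that the MSCQ holds at $x^*$. Let $I\supseteq\Gamma$ and $\varepsilon>0$. There is $c_\varepsilon>0$ such that, for every $x\in\Phi$ sufficiently close to $x^*$, some $\hat x\in\Phi$ satisfies*

$$\|\hat x_{\bar I}\|_0\le\rho(I),\qquad\|\hat x-x\|\le c_\varepsilon\|x_{\bar I}\|,\qquad f(\hat x)\le f(x)+\varepsilon\|x_{\bar I}\| .$$

*Proof* *Step 1: a retraction onto sparse points.* Put $V:=V(I)$. Apply Lemma 3.1 to $Y=\prod_{i\in V}X_i$ and to a matrix $B$ whose rows form a basis of the span defining $\rho(I)$. Define

$$\Pi:X\to X,\qquad \Pi(x):=(x_I,\Psi(x_V),0),\qquad\theta(x):=\|\Pi(x)-x\|,$$

where the middle block is absent if $V=\emptyset$. The function $\theta$ is Lipschitz, with a constant $\ell\ge1$. It vanishes on $X\cap\mathbb R^n_I$, so

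$$\theta(x)\le\ell\|x_{\bar I}\|. \tag{3}$$

If $\theta(x)=0$, then $\|x_{\bar I}\|_0\le\rho(I)$. With $U:=T_X\cap\mathbb R^n_I$, we also have $\Pi(x)+u\in X$ and $\theta(\Pi(x)+u)=0$ for all $x\in X$ and $u\in U$.

*Step 2: compensation by the variables in $I$.* Let $\mu\in\mathcal F_I$ and $x\in X$. Since $B\Psi(x_V)=Bx_V$ and $-(M^\top\mu)_i\in N_i$ for $i\notin I\cup V$,

$$\langle\mu,M(\Pi(x)-x)\rangle=-\sum_{i\notin I\cup V}(M^\top\mu)_i\,x_i\le0 .$$

Thus $M(\Pi(x)-x)\in\mathcal F_I^\circ$. Because $T_K=\operatorname{cl}(K-\mathbb R_+G(x^*))$, the convex cone

$$R:=\big(\mathbb R_-\times(K-\mathbb R_+G(x^*))\big)-MU$$

has polar $\mathcal F_I$. It is therefore dense in $\mathcal F_I^\circ$.

Put $b:=\|\nabla f(x^*)\|+1$, and choose $\eta>0$ with

$$3\kappa\ell\eta\le\tfrac12,\qquad 2(2+3\kappa b)\ell\eta\le\varepsilon. \tag{4}$$

Cover the compact set $\{z\in\mathcal F_I^\circ:\|z\|\le\|M\|\}$ by finitely many balls of radius $\eta$ with centers in $R$. After scaling, we obtain a constant $c\ge1$ with the following property. For each $x\in X$ there are $u\in U$, $y\in K$, $a,\beta\ge0$ and $e\in\mathbb R^{1+m}$ such that

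$$M(\Pi(x)+u-x)=(-a,\;y-\beta G(x^*))+e,\qquad \max\{\|u\|,\beta\}\le c\,\theta(x),\qquad\|e\|\le\eta\,\theta(x). \tag{5}$$

*Step 3: one correction.* Choose a ball $\mathbb B$ around $x^*$ on which $f$ is $b$-Lipschitz and

$$(1+c)\|DF(x)-M\|\le\eta,\qquad c\|G(x)-G(x^*)\|\le\eta .$$

Take it so small that (2) and $c\,\theta(x)\le1$ hold on $\mathbb B\cap X$.

Let $x\in\Phi$ and $t:=\theta(x)$. Suppose that the closed ball $\mathbb B_x$ with center $x$ and radius $2(c+2)t$ lies in $\mathbb B$. Put $x':=\Pi(x)+u$, with $u$ from (5). Then $x'\in X$, $\theta(x')=0$ and $\|x'-x\|\le(1+c)t$. The mean value inequality and (5) give

$$F(x')=F(x)+(-a,\;y-\beta G(x^*))+e',\qquad\|e'\|\le2\eta t .$$

In particular, $f(x')\le f(x)+2\eta t$. Moreover,

$$G(x)+y-\beta G(x^*)=\big[(1-\beta)G(x)+y\big]+\beta\big(G(x)-G(x^*)\big).$$

The bracket lies in $K$ because $\beta\le1$, and the last term has norm at most $\eta t$. Hence $\operatorname{dist}(G(x'),K)\le3\eta t$. By (2), some $x^+\in\Phi$ satisfies $\|x^+-x'\|\le3\kappa\eta t$. Using (4), we get

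$$\theta(x^+)\le t/2,\qquad\|x^+-x\|\le(c+2)t,\qquad f(x^+)\le f(x)+(2+3\kappa b)\eta t. \tag{6}$$

*Step 4: iteration.* Since $\theta(x^*)=0$, the inclusion $\mathbb B_x\subseteq\mathbb B$ holds for all $x\in\Phi$ near $x^*$. By (6), $\mathbb B_{x^+}\subseteq\mathbb B_x$, so Step 3 can be repeated indefinitely. The iterates converge to a point $\hat x\in\Phi$ with

$$\theta(\hat x)=0,\qquad\|\hat x-x\|\le2(c+2)\theta(x),\qquad f(\hat x)\le f(x)+2(2+3\kappa b)\eta\,\theta(x).$$

The assertion follows from (3) and (4). □

We say that *second-order growth* holds on a set $W$ if, for some $c>0$, we have $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for all $x\in\Omega\cap W$ near $x^*$. If $W$ is not mentioned, it is $\mathbb R^n$. The next lemma underlies our converse results.

**Lemma 3.2** *Let $X=\mathbb R^n$ and let $f,G$ be $C^2$. There is a map $\varphi(x)=x+\|x-x^*\|^2h$, $h\in\mathbb R^n$, such that the problem with data $(f\circ\varphi,G\circ\varphi)$ has second-order growth on $\mathbb R^n_J$ for every non-admissible $J\in\mathcal J^*$.*

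*Proof* For each such $J$ we have $\rho(J)>0$. Choose $\mu_J=(\alpha_J,\lambda_J)\in\mathcal F_J$ with $\xi^J:=M^\top\mu_J\ne0$, and let $Q$ be the convex cone generated by the vectors $\xi^J$.

A vector $h_0$ in the relative interior of $-Q^\circ$ satisfies $\langle\xi^J,h_0\rangle>0$ whenever $-\xi^J\notin Q$. After a small perturbation of $h_0$, these inequalities persist and no $\langle\xi^J,h_0\rangle$ is zero.

Suppose that $\langle\xi^J,h_0\rangle<0$. Then $-\xi^J\in Q$, so $-\xi^J=M^\top\mu'$ for some $\mu'\in\mathbb R_+\times N_K$. Since $\xi^J$ vanishes on $J$, we have $\mu'\in\mathcal F_J$, and we replace $\mu_J$ by $\mu'$. We may therefore assume that $\langle\xi^J,h_0\rangle>0$ for all these $J$.

Put $h=\tau h_0$. If $\tau$ is large, then for all these $J$ and all small $u\in\mathbb R^n_J$,

$$\langle\mu_J,F(\varphi(x^*+u))-F(x^*)\rangle=\tau\langle\xi^J,h_0\rangle\|u\|^2+\tfrac12\langle\mu_J,D^2F(x^*)(u,u)\rangle+o(\|u\|^2)\ge\|u\|^2 .$$

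If $G(\varphi(x^*+u))\in K$, the left side is at most $\alpha_J[f(\varphi(x^*+u))-f(x^*)]$. This gives the growth when $\alpha_J>0$, and forces $u=0$ when $\alpha_J=0$. □

The map $\varphi$ is a local diffeomorphism that fixes $x^*$ and has the identity as its derivative there. It therefore preserves the values and first derivatives of the data at $x^*$, as well as the MSCQ.

## 4 First-Order Optimality Conditions

**Theorem 4.1** (First-order necessary optimality condition) *Let $x^*$ be a local minimizer of (1), and let $I$ be admissible.*

(i) *If the MSCQ holds, then for every $\varepsilon>0$, the point $x^*$ is a local minimizer of $f(x)+\varepsilon\|x_{\bar I}\|$ over $\Phi$.*

(ii) *If the MSCQ holds with constant $\kappa$, there is $\lambda\in\Lambda\subseteq\Lambda^B$ with $\|\lambda\|\le\kappa\|\nabla f(x^*)\|$.*

(iii) *Without any constraint qualification, $\mathcal F_{[n]}\ne\{0\}$.*

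*The set $I=\Gamma$ is admissible if $k>\delta$, and also if $\Lambda^C\neq\emptyset$ and $k>\dim\Lambda^C$.*

*Proof* (i) The point $\hat x$ of Theorem 3.1 has at most $|I|+\rho(I)\le s$ nonzero entries, and it tends to $x^*$ as $x\to x^*$. Hence $f(x^*)\le f(\hat x)\le f(x)+\varepsilon\|x_{\bar I}\|$ for $x\in\Phi$ near $x^*$.

(ii) Near $x^*$, the function in (i) is Lipschitz with constant $\|\nabla f(x^*)\|+2\varepsilon$. Comparing $x$ with a nearest point of $\Phi$ and using (2), we obtain

$$f(x)+\varepsilon\|x_{\bar I}\|+\kappa\big(\|\nabla f(x^*)\|+2\varepsilon\big)\operatorname{dist}(G(x),K)\ge f(x^*) \tag{7}$$

for all $x\in X$ in a neighborhood of $x^*$ that depends on $\varepsilon$.

For $w\in T_X$ and $v\in T_K$, we have $\operatorname{dist}(G(x^*+tw),K)\le t\|Aw-v\|+o(t)$. Insert $x=x^*+tw$ into (7), subtract $f(x^*)$ and divide by $t$. Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ gives

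$$\nabla f(x^*)^\top w+\kappa\|\nabla f(x^*)\|\,\|Aw-v\|\ge0 .$$

Now apply Lemma 2.1 with $a=0$, $z=0$ and $\mathcal T=\{0\}$.

(iii) If the RCQ holds, use (ii). Otherwise $\mathcal F_{[n]}$ contains some $(0,\lambda)\ne0$.

The last assertion follows from Proposition 3.1. □

If the RSRCQ holds at some $\lambda^*\in\Lambda^C$, then the RRCQ holds and $\Lambda^C=\{\lambda^*\}$ by [5, Lemma 3.2]. Hence $\Lambda^B=\{\lambda^*\}$, by definition if $k=0$ and by Theorem 4.1 if $k\ge1$. This recovers [5, Theorem 4.1(iii)]. We also obtain the normal cone decomposition of [5, Proposition 3.2] without a restricted constraint qualification.

**Corollary 4.1** *If the MSCQ holds at $x^*\in\Omega$ and $k>\delta$, then*

$$\hat N_\Omega(x^*)=\hat N_\Phi(x^*)+\hat N_S(x^*)=A^\top N_K+N_X .$$

*Proof* Here $\hat N_S(x^*)=\{0\}$, and $A^\top N_K+N_X\subseteq\hat N_\Phi(x^*)\subseteq\hat N_\Omega(x^*)$ always holds. By [16, Theorem 6.11], each $v\in\hat N_\Omega(x^*)$ equals $-\nabla f(x^*)$ for some $C^1$ function $f$ minimized over $\Omega$ at $x^*$. Since $\delta$ does not depend on $f$, Theorem 4.1 gives $v\in A^\top N_K+N_X$. □

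Below the threshold, strong stationarity still holds approximately. We measure its violation by

$$r_i(\lambda):=\operatorname{dist}\big(-(\nabla_xL(x^*,\lambda))_i,\,N_i\big),\qquad r(\lambda):=\max_{i\in[n]}r_i(\lambda).$$

For $X=\mathbb R^n$, this is $r(\lambda)=\|\nabla_xL(x^*,\lambda)\|_\infty$. We use the following approximate Helly argument; see [18] for related Euclidean estimates.

**Lemma 4.1** *Let $I\supseteq\Gamma$ with $|I|\le s$. Let $D\subseteq\Lambda_I$ be a compact convex set that meets $\Lambda_J$ for every $J\in\mathcal J^*$ containing $I$. Then*

$$\min_D r\le\Big(1-\frac{s-|I|}{\dim D+1}\Big)_+\max_D r .$$

*Proof* Suppose that $\omega:=\min_Dr>0$. The convex sets $\{\lambda\in D:r_i(\lambda)<\omega\}$, $i\in\bar I$, have no common point. By Helly's theorem, there is a nonempty $H\subseteq\bar I$ with $|H|\le\dim D+1$ and $\max_{i\in H}r_i\ge\omega$ on $D$. The minimax theorem gives a probability vector $(\pi_i)_{i\in H}$ with $\sum_{i\in H}\pi_ir_i\ge\omega$ on $D$.

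Choose $J\in\mathcal J^*$ containing $I$ and the indices of the $\min\{s-|I|,|H|\}$ largest weights. At a point of $D\cap\Lambda_J$, the functions $r_i$ with $i\in J$ vanish. The remaining weights sum to at most $(1-(s-|I|)/|H|)_+$, and the bound follows. □

**Theorem 4.2** (Approximate strong stationarity) *Let $x^*$ be a local minimizer of (1) at which the RRCQ holds. Then $\Lambda^C$ is nonempty, convex and compact, and with $p:=\dim\Lambda^C$,*

$$\min_{\lambda\in\Lambda^C}r(\lambda)\le\Big(1-\frac{k}{p+1}\Big)_+\max_{\lambda\in\Lambda^C}r(\lambda). \tag{8}$$

*Proof* Let $J\in\mathcal J^*$ and replace $X$ by $X\cap\mathbb R^n_J$. For this *branch problem*, $x^*$ is a local minimizer and the RCQ holds. The set $J$ is admissible for it, since now $N_i=\mathbb R$ for $i\notin J$. Its multiplier set is $\Lambda_J$, which is thus nonempty by Theorem 4.1. Apply Lemma 4.1 with $I=\Gamma$ and $D=\Lambda^C$. □

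The following example shows that the constant and both thresholds are sharp.

*Example 4.1* Let $1\le k\le p$, $s=k+1$, and $x=(t,y)\in X=\mathbb R\times\mathbb R^{p+1}$. Take $f(x)=t$, $G(x)=(t-1,y)$, $x^*=(1,0)$, and

$$K=\Big\{(a,y):\ \sum_{i\in H}y_i\le a\ \text{ for all }H\subseteq[p+1]\text{ with }|H|=p+1-k\Big\}.$$

A feasible point near $x^*$ has $\|y\|_0\le k$. Some $H$ then avoids $\operatorname{supp}y$, so $t\ge1$. Thus $x^*$ is a local minimizer. The RRCQ holds because $(1,0)\in\operatorname{int}K$.

The cone $N_K$ is generated by the vectors $(-1,\mathbf 1_H)$. Hence

$$\Lambda^C=\Big\{(-1,\xi):\ \xi\in[0,1]^{p+1},\ \sum_i\xi_i=p+1-k\Big\},\qquad r(-1,\xi)=\|\xi\|_\infty,$$

and $\dim\Lambda^C=\delta=p$. On $\Lambda^C$, the maximum of $r$ is $1$ and its minimum is $1-k/(p+1)$. So (8) is an equality and $\Lambda^B=\emptyset$. Taking $k=p$ shows that neither $k\ge\delta$ nor $k\ge\dim\Lambda^C$ suffices in Theorem 4.1.

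A counterexample with $k=p=1$ appears in [9]. Since the RSRCQ at $\lambda^*=0$ is just the RRCQ, such examples also show that [5, Theorem 4.1(iii)] has to be read with $\lambda^*\in\Lambda^C$, as is done in [9].

The next two examples show that Theorem 4.1 can apply when no branch satisfies the RCQ, and that the MSCQ cannot be replaced by the Abadie condition for $\Phi$.

*Example 4.2* Let $x=(t,u,v)\in X=\mathbb R\times\mathbb R^m_+\times\mathbb R^m_+$, $K=\{0\}$, $x^*=0$ and $m<s<2m$. Let $G(x)=u-v+g(x)$, where $g$ is $C^1$ with $g(0)=0$ and $Dg(0)=0$. The RCQ holds on $J$ exactly when $J$ contains all $2m$ indices of $u$ and $v$. It therefore fails on every branch but holds on $[n]$. Since $k=s>m=\delta$, Theorem 4.1 applies to every objective that has a local minimum at $x^*$.

*Example 4.3* Let $x=(t,y)\in X=\mathbb R\times\mathbb R^{n-1}_+$, $s=n-1$, $K=\mathbb R_-$ and $x^*=0$. Take $f(x)=-t$ and $G(x)=\sum_i(t^2-y_i)_+^3$. Then $\Phi=\{x:y_i\ge t^2\ \forall i\}$, and $T_\Phi(x^*)$ equals the linearized cone $T_X$. Also $k>0=\delta$. Every point of $\Omega$ has $t=0$, so $x^*$ is a minimizer. However, $\Lambda^C=\emptyset$.

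Without bounds, admissibility is exactly the first-order condition that excludes minimizers with no Fréchet multiplier.

**Theorem 4.3** *Let $X=\mathbb R^n$ and let $f,G$ be $C^2$. Suppose that the MSCQ holds at $x^*\in\Omega$ and that $\Lambda^B=\emptyset$. The following are equivalent.*

(a) *No set is admissible.*

(b) *The point $x^*$ is a local minimizer for some $C^2$ data that satisfy the MSCQ and have the same values and first derivatives at $x^*$ as $(f,G)$.*

*Proof* Lemma 3.2 gives (a)⇒(b), and Theorem 4.1(ii) gives (b)⇒(a). □

## 5 Second-Order Optimality Conditions

From now on, $f$ and $G$ are $C^2$. The critical cone is

$$C(x^*):=\{d\in T_X\cap T_S(x^*):\ Ad\in T_K,\ \nabla f(x^*)^\top d\le0\}.$$

For $d\in C(x^*)$, put $I_d:=\Gamma\cup\operatorname{supp}d$, $T^2(d):=T_K^2(G(x^*),Ad)$, and

$$q(\lambda,d,\mathcal T):=\langle d,\nabla^2_{xx}L(x^*,\lambda)d\rangle-\sigma(\lambda,\mathcal T).$$

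We call $d$ *admissible* if some admissible set contains $I_d$. By Proposition 3.1, this is so if $s-|I_d|>\delta$, or if $\Lambda^C\ne\emptyset$ and $s-|I_d|>\dim\Lambda^C$.

Under the RRCQ, [5, Theorem 5.1] gives $\sup_{\lambda\in\Lambda^C}q(\lambda,d,\mathcal T)\ge0$. Part (i) below yields a Fréchet multiplier under the MSCQ. Part (ii) strengthens the conclusion of [5] under its own hypotheses. For second-order conditions under metric subregularity with directional multipliers, see [6,19].

**Theorem 5.1** (Second-order necessary optimality condition) *Let $x^*$ be a local minimizer of (1), let $d\in C(x^*)$, and let $\mathcal T\subseteq T^2(d)$ be nonempty and convex.*

(i) *If the MSCQ holds with constant $\kappa$ and $d$ is admissible, there is $\lambda\in\Lambda\subseteq\Lambda^B$ with $\|\lambda\|\le\kappa\|\nabla f(x^*)\|$ and $q(\lambda,d,\mathcal T)\ge0$.*

(ii) *If the RRCQ holds and $p=\dim\Lambda^C$, there is $\lambda\in\Lambda_{I_d}\subseteq\Lambda^C$ with*

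$$q(\lambda,d,\mathcal T)\ge0,\qquad r(\lambda)\le\Big(1-\frac{s-|I_d|}{p+1}\Big)_+\max_{\Lambda^C}r .$$

*Proof* (i) Let $I\supseteq I_d$ be admissible and put $z:=D^2G(x^*)(d,d)$. Fix $w\in T_X$ and $v\in\mathcal T+T_K$. By [15, Proposition 3.34], $T^2(d)+T_K\subseteq T^2(d)$. Hence there are $t_j\downarrow0$ with

$$\operatorname{dist}\big(G(x^*)+t_jAd+\tfrac12t_j^2v,\;K\big)=o(t_j^2).$$

The points $x^j:=x^*+t_jd+\frac12t_j^2w$ lie in $X$ and satisfy

$$\|x^j_{\bar I}\|=\tfrac12t_j^2\|w_{\bar I}\|,\qquad\operatorname{dist}(G(x^j),K)\le\tfrac12t_j^2\|Aw+z-v\|+o(t_j^2).$$

Insert $x^j$ into (7), expand $f$, use $\nabla f(x^*)^\top d\le0$ and divide by $t_j^2/2$. Letting $j\to\infty$ and then $\varepsilon\downarrow0$ gives

$$\langle d,\nabla^2f(x^*)d\rangle+\nabla f(x^*)^\top w+\kappa\|\nabla f(x^*)\|\,\|Aw+z-v\|\ge0 .$$

Lemma 2.1 now yields $\lambda$.

(ii) The set $D:=\{\lambda\in\Lambda_{I_d}:q(\lambda,d,\mathcal T)\ge0\}$ is convex and compact, since $q(\cdot,d,\mathcal T)$ is concave and upper semicontinuous. For $J\in\mathcal J^*$ containing $I_d$, apply (i) to the branch problem in the proof of Theorem 4.2. This shows that $D$ meets $\Lambda_J$. Lemma 4.1 and $\dim D\le p$ complete the proof. □

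Recall that second-order regularity of $K$ at $G(x^*)$ [15, Definition 3.85] has two consequences for $d\in C(x^*)$. The set $T^2(d)$ is nonempty and convex. Moreover, $\operatorname{dist}(w^j,T^2(d))\to0$ whenever

$$G(x^*)+t_jAd+\tfrac12t_j^2w^j\in K,\qquad t_j\downarrow0,\qquad t_jw^j\to0 .$$

Polyhedral, second-order and positive semidefinite cones are second-order regular.

**Theorem 5.2** (No-gap optimality condition) *Suppose that the MSCQ holds at $x^*\in\Omega$, that $K$ is second-order regular at $G(x^*)$, and that every nonzero $d\in C(x^*)$ is admissible. Then second-order growth holds at $x^*$ if and only if*

$$\sup_{\lambda\in\Lambda^B}q(\lambda,d,T^2(d))>0\qquad\forall d\in C(x^*)\setminus\{0\}. \tag{9}$$

*Proof* Suppose that growth holds with constant $c$. Then $x^*$ is a local minimizer for the objective $f(x)-c\|x-x^*\|^2$, which has the same gradient at $x^*$ as $f$. For each nonzero $d\in C(x^*)$, Theorem 5.1(i) gives $\lambda\in\Lambda^B$ with $q(\lambda,d,T^2(d))\ge2c\|d\|^2$.

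The converse is the usual argument of [5,15]. If growth fails, there are $x^j\in\Omega$ with $t_j:=\|x^j-x^*\|\downarrow0$ and $f(x^j)\le f(x^*)+o(t_j^2)$. We may assume that $(x^j-x^*)/t_j\to d$. Then $d\in C(x^*)\setminus\{0\}$, and

$$G(x^j)=G(x^*)+t_jAd+\tfrac12t_j^2w^j\quad\text{with}\quad t_jw^j\to0 .$$

Choose $\lambda\in\Lambda^B$ with $q(\lambda,d,T^2(d))>0$. We have $\langle\lambda,Ad\rangle\le0$. Also $\nabla_xL(x^*,\lambda)^\top(x^j-x^*)\ge0$ for large $j$; when $k=0$ this uses $\operatorname{supp}x^j=\Gamma$. Therefore

$$f(x^j)-f(x^*)=L(x^j,\lambda)-L(x^*,\lambda)-\langle\lambda,G(x^j)-G(x^*)\rangle\ge\tfrac12t_j^2\,q(\lambda,d,T^2(d))+o(t_j^2),$$

a contradiction. □

For $X=\mathbb R^n$, all critical directions are admissible if $\operatorname{rank}M_J=\operatorname{rank}M$ for every $J\in\mathcal J^*$, where $M_J$ consists of the columns of $M$ in $J$. Indeed, $\mathcal F_J=\mathcal F_{[n]}$ in that case. Our last result shows that the restriction to admissible directions in Theorem 5.1(i) is unavoidable.

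**Theorem 5.3** *Let $X=\mathbb R^n$ and $k>0$. Suppose that the RCQ holds at $x^*\in\Omega$ and that $\Lambda^B\ne\emptyset$. Let $d\in C(x^*)\setminus\{0\}$ be non-admissible, and let $\emptyset\ne\mathcal T\subseteq T^2(d)$. Then there are $C^2$ data, with the same values and first derivatives at $x^*$ as $(f,G)$, for which second-order growth holds and $q(\lambda,d,\mathcal T)<0$ for all $\lambda\in\Lambda^B$.*

*Proof* The set $\Lambda^B=\Lambda$ is compact and $\mathcal T\neq\emptyset$, so $q(\cdot,d,\mathcal T)$ is bounded above on $\Lambda$. Choose $b>0$ with $q(\lambda,d,\mathcal T)<2b\|d\|^2$ for all $\lambda\in\Lambda$, and set

$$f_1(x):=f(x)+a\operatorname{dist}(x-x^*,\mathbb Rd)^2-b\|x-x^*\|^2 .$$

For the data $(f_1,G)$ and any $a$, the function $q(\cdot,d,\mathcal T)$ is negative on $\Lambda$.

Fix $\bar\lambda\in\Lambda$. If $J\in\mathcal J^*$ is admissible, then $d\notin\mathbb R^n_J$, so the quadratic form $\operatorname{dist}(\cdot,\mathbb Rd)^2$ is positive definite on $\mathbb R^n_J$. Choose $a$ so large that the Hessian of $f_1+\langle\bar\lambda,G\rangle$ at $x^*$ is positive definite on all these branches.

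Apply Lemma 3.2 to $(f_1,G)$, and take the data $(f_1\circ\varphi,G\circ\varphi)$. For $\lambda\in\Lambda$, the gradient of the Lagrangian vanishes at $x^*$. Composition with $\varphi$ therefore leaves its Hessian there unchanged, and $q(\cdot,d,\mathcal T)$ remains negative on $\Lambda$.

On admissible branches, growth follows from positive definiteness and $\bar\lambda\in N_K$. On the other branches, it follows from Lemma 3.2. □

*Example 5.1* Non-admissible directions can occur however large $k$ is. Let $n=s+1\ge3$, and minimize $x_1$ subject to $\pm x_n\le x_1-1$ and $\|x\|_0\le s$. At the first unit vector $x^*=e_1$, the RRCQ holds, $\Lambda^C$ is a segment and $\Lambda^B$ consists of its midpoint. The critical direction $d=e_2+\dots+e_s$ has $|I_d|=s$ and $\Lambda_{I_d}=\Lambda^C\ne\Lambda$. By Proposition 3.1(i), it is not admissible.

## 6 Conclusions

Under metric subregularity and a slack condition, a local minimizer of the CCCP remains locally optimal when the cardinality constraint is replaced by an arbitrarily small norm penalty. This gives Fréchet multipliers without uniqueness or restricted constraint qualifications. For $C^2$ data, it also gives second-order conditions with these multipliers in admissible directions. Under the RRCQ, a sharp residual estimate holds for every amount of slack.

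The converse results, Theorems 4.3 and 5.3, are proved only for problems without bounds. With bounds, the thresholds of Theorem 4.1 remain valid, but we do not have a necessary and sufficient condition.
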